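# A Square-Root Law for Policy Evaluation under Permutation Invariant Interference

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation invariance (PI) has been proposed as a replacement for the mean-field assumption in off-policy evaluation with interference. We determine how much data it saves when a bounded outcome depends on many regions. We consider $N$ regions with binary treatments and independent confounders of known law, and policies that give each region its own rule based on its own observations.

Suppose the confounders are identically distributed and each region has a menu of $k$ rules, with $2\le k\le 2^N$. Under PI alone, evaluating all resulting policies to fixed accuracy from one designed experiment takes $\exp\{\Theta(\sqrt{N\log k})\}$ observations in the worst case. Without PI it can take $2^{N-1}$ or more. With $T$ periods of symmetric dynamics and an index $\Gamma$ of confounder heterogeneity, the sharp exponent is $\sqrt{N2^T\Gamma\log k}$, as long as this is at most of order $N$.

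If a one-period outcome also has $\beta$ bounded derivatives in i.i.d. confounders on $[0,1]^M$, then $e^{o(N)}$ observations suffice for all measurable rules in the worst case exactly when $\beta>M$. For one-period data logged under a common randomized rule, we identify the leading term of the log sample size when $\Gamma=o(N)$.

## 1 Introduction

### 1.1 Background

On a ride-sourcing platform, revenue in one region depends on the demand, supply and subsidies of the regions around it. With $N$ such neighbors there are $2^N$ treatment patterns, and importance sampling pays for all of them. The usual remedy is the mean-field assumption, under which the neighbors act only through a prescribed average.

Dai et al. (2024) proposed the weaker assumption that the mean outcome is unchanged when the neighbors are relabeled. They built deepset estimators on it and reported clear numerical gains. Their theory does not explain those gains: it holds $N$ fixed, and their regression rate $n^{-2\beta/(2\beta+MN)}$ is also attainable without invariance. It therefore leaves open whether PI can remove the exponential cost in $N$, which was the purpose of the mean-field assumption.

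We answer this question for policies that may treat different regions differently, such as subsidizing a chosen set of regions or giving each region its own threshold.

### 1.2 Related Works

#### 1.2.1 Interference in Causal Inference

Without confounders, PI says that only the number of treated neighbors matters. This is the stratified interference of Hudgens and Halloran (2008), and it leaves only $N+1$ exposures. With continuous confounders no such count is available, because the $2^N$ assignments almost surely give different sets of confounder-treatment pairs. Mean-field methods (Yang et al., 2018) avoid this by restricting the outcome. Loomba and Eckles (2026) derive optimal off-policy weights for outcomes with prescribed Fourier support. Kandiros et al. (2026) develop a minimax theory under arbitrary neighborhood interference.

#### 1.2.2 Off-policy Evaluation

Chatterjee and Diaconis (2018) showed that the log sample size of importance sampling is close to a Kullback–Leibler divergence. Theorem 5 adapts their argument. Dominating many policies by one design is the idea behind coverability (Xie et al., 2023), and our main task is to compute its price under PI. The entropy equation in Theorem 4 is of the kind studied by Yang and Barron (1999). The duality step in Theorem 3 follows Donoho (1994).

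#### 1.2.3 Permutation Invariance

The approximation and regression of symmetric functions are studied by Zaheer et al. (2017), Bachmayr et al. (2021) and Tahmasebi and Jegelka (2023). These results do not concern a change of policy.

The closest technical work compares a randomly permuted sample with an i.i.d. one. Han and Niles-Weed (2024) bound the $\chi^2$ divergence between the two. De Finetti reductions (Arnon-Friedman and Renner, 2015) give pointwise bounds, at a cost that grows with the number of input values. Noisy permutation channels on fixed finite alphabets carry information of order $\log N$ (Makur, 2020; Tang and Polyanskiy, 2023). We need a bound that holds on arbitrary confounder spaces and for exponentially many policies at once.

Two classical tools supply it. The first is Bregman's (1973) permanent inequality, in a form close to that of Huber and Law (2008). The second is Maurey's sampling method (Pisier, 1981), which also produces the square root in convex aggregation (Tsybakov, 2003).

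### 1.3 Contributions

Let $S^*$ be the number of days needed to evaluate every policy in a family to fixed accuracy, using the best experiment. The table gives worst-case orders for one period and i.i.d. confounders of known law.

| Rules available to each region | Assumption on the outcome | $\log S^*$ |
|---|---|---|
| A menu of $k$ rules, $2\le k\le 2^N$ | PI | $\sqrt{N\log k}$ |
| Linear thresholds in $\mathbb R^M$, $4\le M\le\sqrt N$ | PI | $\sqrt{NM\log N}$ |
| All measurable rules on $[0,1]^M$ | PI, smoothness $\beta>M$ | $N^{M/\beta}$, up to logarithms |
| All measurable rules on $[0,1]^M$ | PI, smoothness $\beta\le M$ | $N$ |

Without PI, every entry is at least $(N-1)\log2$. The upper bounds use nonadaptive designs, and the lower bounds hold for adaptive experiments.

We extend the first row, with matching bounds, to heterogeneous confounders and to several periods of symmetric dynamics. For one period, we also describe the cost of an arbitrary finite family of policies, and the cost of using data already logged under a common rule.

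### 1.4 Paper Outline

Sections 2 and 3 describe the model, estimator and design. Section 4 states the results and Section 5 discusses their limits. Proofs are in the Appendix.

## 2 Permutation Invariant Interference in Nondynamic Settings

On each day, region $j\in\{1,\dots,N\}$ has a confounder $X_j$ and receives a treatment $A_j\in\{0,1\}$. Write $Z_j=(X_j,A_j)$ and $Z=(Z_1,\dots,Z_N)$. An outcome $Y\in[0,1]$ is then drawn from an unknown law given $Z$, with mean $f(Z)$.

**Assumption 1 (Confounders).** The $X_j$ are independent and are drawn afresh each day. They have known densities $p_j$ with respect to a $\sigma$-finite measure $\nu$.

**Assumption 2 (Permutation Invariance).** The function $f$ is symmetric in $Z_1,\dots,Z_N$.

If a confounder reveals which region it came from, Assumption 2 imposes nothing. We measure this effect by
$$\Gamma=\int\max_jp_j\,d\nu\in[1,N].$$
Identical laws give $\Gamma=1$, and disjoint supports give $\Gamma=N$. The quantity $\log\Gamma$ is the maximal leakage of Issa et al. (2020).

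A *rule* is a conditional distribution $\pi(a\mid x)$. A *policy* $\boldsymbol\pi=(\pi_1,\dots,\pi_N)$ lets region $j$ follow $\pi_j$, with independent randomization. Its value is $J(\boldsymbol\pi)=\mathbb E_{\boldsymbol\pi}Y$. An *experiment* may choose treatments using everything observed so far and external randomness. Fix $\epsilon\in(0,1/5]$.

**Definition 1 (Sample complexity).** For a family $\Pi$ of policies, $S^*(\Pi)$ is the least $S\ge1$ such that some $S$-day experiment and some estimator satisfy
$$\mathbb P\Big(\sup_{\boldsymbol\pi\in\Pi}|\widehat J(\boldsymbol\pi)-J(\boldsymbol\pi)|\le\epsilon\Big)\ge\frac34$$
under every model obeying the assumptions.

Maximizing $\widehat J$ gives a $2\epsilon$-optimal policy. By Lemma 2, our lower bounds for designed experiments also apply to that easier task, with different constants.

### 2.1 Symmetrized Importance Sampling

Call $\ell(z)=p(x)\pi(a\mid x)$ a *profile* if $p$ is a density and $\pi$ is a rule. Mixtures of profiles are profiles. A policy has profiles $\ell_j=p_j\pi_j$ and *pooled profile* $\bar\ell=N^{-1}\sum_j\ell_j$.

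Averaging the density of $Z$ under $\boldsymbol\pi$ over all relabelings gives
$$q_{\boldsymbol\pi}(z)=\frac1{N!}\operatorname{per}\big[\ell_i(z_j)\big]_{j,i\le N},$$
where per is the permanent. Consider a design that is repeated independently each day. Let $\bar d$ be the same average of its density, and suppose $\bar d>0$ wherever $q_{\boldsymbol\pi}>0$. The weight $w_{\boldsymbol\pi}=q_{\boldsymbol\pi}/\bar d$ is symmetric, so
$$\mathbb E_{\rm design}[w_{\boldsymbol\pi}(Z)F(Z)]=\mathbb E_{\boldsymbol\pi}F(Z)\quad\text{for every bounded symmetric }F.\tag{1}$$
Given a truncation level $W$, we use
$$\widehat J(\boldsymbol\pi)=\frac1S\sum_{s=1}^Sw_{\boldsymbol\pi}(Z^{(s)})\,\mathbb I\{w_{\boldsymbol\pi}(Z^{(s)})\le W\}\,Y^{(s)}.\tag{2}$$

### 2.2 The Committee Design

Put $\Lambda=2\Gamma$ and $u(z)=\max_jp_j(x)/\Lambda$. Then $u$ is a profile whose rule is a fair coin, and $\ell_j\le\Lambda u$ under every policy. When $\Lambda\le N$, define
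$$B=2\Lambda+\frac\Lambda2\log\frac N\Lambda,\qquad\eta=\frac{B-\Lambda/2}{N+B},\qquad\tilde\ell=(1-\eta)\bar\ell+\eta u.\tag{3}$$

Let $\mu$ be a distribution on finitely many profiles $\ell_\theta=p_\theta\pi_\theta$, each bounded below by a positive multiple of $u$. The *mixture design* observes the confounders, draws $\theta$ with probability proportional to $\mu(\theta)\prod_jp_\theta(X_j)$, and lets all regions follow $\pi_\theta$ independently. Set
$$g(z)=\sum_\theta\mu(\theta)\prod_j\ell_\theta(z_j),\qquad g_0(x)=\sum_\theta\mu(\theta)\prod_jp_\theta(x_j),\qquad q_0(x)=\frac{\operatorname{per}[p_i(x_j)]}{N!}.$$
Under this design $Z$ has density $\{g(z)/g_0(x)\}\prod_jp_j(x_j)$. Hence
$$w_{\boldsymbol\pi}=\frac{q_{\boldsymbol\pi}}g\cdot\frac{g_0}{q_0}.\tag{4}$$

**Definition 2 (Committee design).** Let region $j$ have a menu $\Pi_j$ of at most $k$ rules, where $k\ge2$. Put $m=\lfloor\sqrt{N\Lambda/\log k}\rfloor$. Draw independent profiles $\ell^{(1)},\dots,\ell^{(m)}$ as follows. With probability $\eta$ take $u$. Otherwise take $p_j\pi$, with $j$ uniform on the regions and $\pi$ uniform on $\Pi_j$. The committee design is the mixture design in which $\mu$ is the law of
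$$\ell_\theta=\frac{\ell^{(1)}+\dots+\ell^{(m)}+\Lambda u}{m+\Lambda}.$$

When all $p_j$ are equal, neither the design nor the weights depend on their common value. Each day one draws $m$ rules, adds "always treat" and "never treat", and lets every region copy a random member of this committee.

## 3 Permutation Invariant Interference in Dynamic Settings

Now let a day have $T$ periods, and let $Z_j=(X_{j,1},A_{j,1},\dots,X_{j,T},A_{j,T})$ be the path of region $j$. The outcome $Y\in[0,1]$ may be a normalized cumulative reward. Assumption 1 applies to the initial confounders and Assumption 2 to the paths.

**Assumption 3 (Symmetric dynamics).** The vector $X_{\cdot,t+1}$ is drawn from an unknown kernel given that day's history of all regions. Relabeling the history relabels $X_{\cdot,t+1}$ in the same way.

This describes a group of regions that all interact symmetrically. It requires no Markov property and no conditional independence across regions.

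A rule $\pi(a_t\mid\mathfrak h_t)$ now depends on the region's own history $\mathfrak h_t=(x_1,a_1,\dots,x_t)$. A profile is $\ell(z)=p(x_1)\prod_t\pi(a_t\mid\mathfrak h_t)$. A mixture $\sum_ic_i\ell_i$ is again a profile, with density $\sum_ic_ip_i$ and rule
$$\pi(a_t\mid\mathfrak h_t)=\frac{\sum_ic_ip_i(x_1)\prod_{s\le t}\pi_i(a_s\mid\mathfrak h_s)}{\sum_ic_ip_i(x_1)\prod_{s<t}\pi_i(a_s\mid\mathfrak h_s)}.$$

We take densities of $Z$ with respect to the measure built from $\nu^{\otimes N}$, counting measure on treatments, and the transition kernels. By Assumption 3 this measure is invariant under relabeling. All formulas of Section 2 therefore remain valid with
$$\Lambda=2^T\Gamma,\qquad u(z)=\max_jp_j(x_1)/\Lambda.$$
The unknown kernels appear in neither the design nor the weights. The nondynamic setting is the case $T=1$.

## 4 Theoretical Results

Assumptions 1–3 hold unless stated otherwise.

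### 4.1 The Square-Root Law

The first result says that, on symmetric events, any policy is dominated by $N$ independent copies of its slightly smoothed pooled profile. Thus PI gives a mean-field bound on the policy, although the outcome need not have any prescribed mean-field form.

**Theorem 1 (Mean-field domination).** If $\Lambda\le N$, then for every policy and every $z$,
$$q_{\boldsymbol\pi}(z)\le e^B\prod_{j=1}^N\tilde\ell(z_j),\qquad\text{and}\qquad B\le2\sqrt{N\Lambda}.$$

For $T=\Gamma=1$ the factor is $e^B=e^4N/2$, whatever the confounder space.

**Theorem 2 (Square-root law).** Let $k\ge2$ and $\Pi=\Pi_1\times\dots\times\Pi_N$ with $|\Pi_j|\le k$.

(a) If $\Lambda=2^T\Gamma\le N$, the committee design and estimator (2) give
$$S^*(\Pi)\le\Big\lceil36\,\epsilon^{-3}\log(8k^N)\,\exp\big\{B+2\sqrt{N\Lambda\log k}\big\}\Big\rceil.$$
In particular $\log S^*(\Pi)\le C\sqrt{N2^T\Gamma\log k}$, with $C$ depending only on $\epsilon$.

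(b) There are absolute constants $c,N_0>0$ with the following property. For all $N\ge N_0$, $T\ge1$, $k\ge2$ and $\Gamma_0\ge1$, there are confounder laws with $\Gamma\le\Gamma_0$ and menus of deterministic rules such that
$$\log S^*(\Pi)\ge c\min\big\{N,\sqrt{N2^T\Gamma_0\log k}\big\}.$$

(c) If Assumption 2 is dropped and every menu contains "always treat" and "never treat", then $S^*(\Pi)\ge2^{N-1}$.

Hence PI guarantees a sample size $e^{o(N)}$ exactly when $2^T\Gamma\log k=o(N)$. Part (a) uses no smoothness. The hard outcomes in (b) have the deepset form $\psi(N^{-1}\sum_j\phi(Z_j))$, with $\phi$ known and vector-valued.

**Remark (A whole city).** Take $T=1$ and $R$ regions with independent confounders and $N$ neighbors each. Let each region's outcome depend on its own pair and symmetrically on those of its neighbors, as in Dai et al. (2024). Treating the central region by a fair coin multiplies the weight by at most two. Greedy coloring splits the closed neighborhoods into $N^2+1$ classes of disjoint sets, which can be run in turn. A union bound then extends (a) to the average value over the city, at the cost of a factor $O(N^2\log R)$ in the number of days.

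### 4.2 Nondynamic Results

Here $T=1$. We begin with linear threshold rules, the kind used in the nondynamic simulations of Dai et al. (2024).

**Corollary 1 (Linear thresholds).** Let the confounders be i.i.d. in $\mathbb R^M$, with $4\le M\le\sqrt N$. Let each region treat on a half-space of its own choice. For large $N$, the supremum of $\log S^*$ over confounder laws is of order $\sqrt{NM\log N}$, with constants depending only on $\epsilon$.

Next we remove all restrictions on the rules and use the smoothness condition of Dai et al., with unit radius and classical derivatives.

**Assumption 4 (Smoothness).** The confounders are i.i.d. on $[0,1]^M$. For each treatment vector, $f$ is $\beta$ times continuously differentiable in the $MN$ confounder coordinates, where $\beta\ge1$ is an integer. All partial derivatives of order at most $\beta$ are bounded by one in absolute value.

**Theorem 3 (Smoothness threshold).** Under Assumption 4, let $\Pi$ contain all policies with measurable rules. For large $N$,
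$$\log S^*(\Pi)\le C\min\big\{N,\;N^{M/\beta}(\log N)^{M+1}\big\}.$$
If the confounders are uniform, then also
$$\log S^*(\Pi)\ge c\min\{N,\;N^{M/\beta}\}.$$
The constants depend only on $M$, $\beta$ and $\epsilon$.

The threshold $\beta>M$ involves the dimension of a single region, although $f$ has $MN$ continuous arguments. Smoothness alone gives no such gain, because the outcomes that prove Theorem 2(c) do not depend on the confounders.

Theorem 2 concerns the worst menus. For a given family, the cost is governed by the entropy of its pooled profiles. Let $d_H^2(\ell,\ell')=1-\int\sqrt{\ell\ell'}$. Let $\mathcal P(r)$ be the largest number of policies in $\Pi$ whose pooled profiles pairwise satisfy $Nd_H^2>r$, and put
$$r_\Pi=\sup\{r\ge0:\log\mathcal P(r)\ge r\}.$$

**Theorem 4 (Arbitrary finite families).** If $\Pi$ is finite and $2\Gamma\le N$, then
$$r_\Pi-4\le\log S^*(\Pi)\le C(r_\Pi+\Gamma\log N)\log N+\log\log(8|\Pi|),$$
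where $C$ depends only on $\epsilon$.

Finally, suppose the data were logged with every region independently following one known rule $b$, where $b(a\mid x)\ge b_0>0$. Let $S_b^*(\boldsymbol\pi)$ be the number of such days needed to evaluate one policy. Put $\bar\pi=\sum_jp_j\pi_j/\sum_jp_j$ and
$$I=\sum_j\mathbb E\,\mathrm{KL}\big(\pi_j(\cdot\mid X_j)\,\|\,b(\cdot\mid X_j)\big),\qquad\bar I=\sum_j\mathbb E\,\mathrm{KL}\big(\bar\pi(\cdot\mid X_j)\,\|\,b(\cdot\mid X_j)\big).$$

**Theorem 5 (Existing logs).** With $C$ depending only on $b_0$ and $\epsilon$,
$$\bar I-C\sqrt N\le\log S_b^*(\boldsymbol\pi)\le\bar I+C\sqrt{N\Gamma}.$$
If Assumption 2 is dropped, then $|\log S_b^*(\boldsymbol\pi)-I|\le C\sqrt N$.

For example, take fair-coin logs and $\Gamma=1$. A policy that treats a fixed half of the regions has $I=N\log2$ and $\bar I=0$. A policy that applies the same deterministic rule everywhere has $I=\bar I=N\log2$. In the second case, which is the main one in Dai et al. (2024), PI by itself leaves the exponential rate unchanged.

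### 4.3 Dynamic Results

The following is immediate from Theorem 2.

**Corollary 2 (Critical horizon).** Let the initial confounders be i.i.d. and fix $k\ge2$. For large $N$ and $T\le\log_2N$, the worst-case value of $\log S^*$ is of order $\sqrt{N2^T}$. Over all horizons, it is $o(N)$ if and only if $\log_2N-T\to\infty$.

The reason is that a region's treatment history can act as its label. After $\log_2N$ periods every region can have a different label, and symmetry no longer restricts the outcome.

## 5 Discussion

Under PI, the cost of evaluation is governed by the pooled profiles of the policies. Suitable designs exploit this and reduce an exponential sample size to a subexponential one. The lower bounds show that PI alone cannot guarantee a polynomial one. Three questions remain open.

*(i) Centralized policies.* Our rules use only a region's own observations. The upper bounds do not cover arbitrary functions of all $N$ confounders.

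*(ii) Confounders and dynamics.* We assume independent initial confounders with known laws. The dynamic results concern a symmetrically interacting group and do not cover propagation across a grid.

*(iii) Constants and computation.* We have not found the leading constant in Theorem 2 or removed the logarithms in Theorem 3. The results concern sample size for large $N$. The weights in (2) involve permanents, and those in Theorem 3 come from a duality argument.

# Appendix

## A Notation and Auxiliary Lemmas

The letters $c,C$ denote positive constants with the dependence stated in each theorem.

**Lemma 1.** Let $\Pi$ be finite.

(i) If $\mathbb P_{\boldsymbol\pi}(w_{\boldsymbol\pi}>W)\le\epsilon/2$ for all $\boldsymbol\pi\in\Pi$, then $\lceil9W\epsilon^{-2}\log(8|\Pi|)\rceil$ days suffice.

(ii) If a mixture design satisfies $\mathbb P_{\boldsymbol\pi}(q_{\boldsymbol\pi}>\kappa g)\le\epsilon/4$ for all $\boldsymbol\pi\in\Pi$, then $\lceil36\kappa\epsilon^{-3}\log(8|\Pi|)\rceil$ days suffice.

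*Proof.* (i) By (1), the bias of (2) is at most $\epsilon/2$. Its summands lie in $[0,W]$ and have mean at most one, so their variance is at most $W$. Bernstein's inequality bounds the probability of a deviation above $\epsilon/2$ by $2\exp\{-S\epsilon^2/(9W)\}$. Take a union bound over $\Pi$.

(ii) The function $g_0/q_0$ is symmetric, so its expectation is $\int_{q_0>0}g_0\le1$. It therefore exceeds $4/\epsilon$ with probability at most $\epsilon/4$. By (4), part (i) applies with $W=4\kappa/\epsilon$. ∎

**Lemma 2.** Fix the dynamics and let $\omega$ be uniform on a finite set. For each $\omega$, let $f_\omega$ be an admissible mean outcome under which some $\boldsymbol\pi^\omega\in\Pi$ has value at least $0.9$. Suppose that $\mathbb P(f_\omega(Z)>0)\le\delta$ whenever $Z$ is generated, independently of $\omega$, by a one-day assignment available to the experimenter. Then evaluation needs $S\ge1/(2\delta)$ days.

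If all assignments are available, then finding a $2\epsilon$-optimal policy with probability $3/4$ needs $S\ge3/(4\delta)-2$ days.

*Proof.* Take $Y=f(Z)$. Run the experiment with $f=0$ and with $f=f_\omega$, using the same randomness. The first run is independent of $\omega$. The runs agree unless $f_\omega(Z)>0$ on some day of the first run, which has probability at most $S\delta$.

Both runs are accurate with probability at least $1/2$. They must then disagree at $\boldsymbol\pi^\omega$, since $2\epsilon<0.9$. Hence $S\delta\ge1/2$.

For the second claim, the policy chosen in the first run has expected value at most $\delta$ under $f_\omega$. Its value reaches $1/2$ with probability at most $2\delta$. A $2\epsilon$-optimal policy has value at least $1/2$, so $3/4\le S\delta+2\delta$. ∎

**Lemma 3.** Let $C_1,\dots,C_D$ be sets of single-region paths. Call $C_d$ *occupied* if it contains some $Z_j$. Suppose that for each $\omega\in\{0,1\}^D$ there is a policy $\boldsymbol\pi^\omega\in\Pi$ under which $C_d$ is occupied with probability zero if $\omega_d=0$, and with probability at least $1-e^{-5}$ if $\omega_d=1$. Then $S^*(\Pi)\ge e^{D/8}/2$.

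*Proof.* By Hoeffding's inequality, a Hamming ball of radius $D/4$ contains at most a fraction $e^{-D/8}$ of $\{0,1\}^D$. A greedy choice therefore gives a set $\Omega$ of at least $e^{D/8}$ points with pairwise distances above $D/4$.

For $\omega\in\Omega$, let $f_\omega$ indicate that the occupancy vector is within distance $D/8$ of $\omega$. This is a function of $N^{-1}\sum_j\phi(Z_j)$, where $\phi=(\mathbb I_{C_d})_{d\le D}$. The supports of the $f_\omega$ are disjoint.

Under $\boldsymbol\pi^\omega$ the expected distance is at most $De^{-5}$. By Markov's inequality, its value is at least $1-8e^{-5}>0.9$. Apply Lemma 2 with $\delta=1/|\Omega|$. ∎

## B Proof of Theorem 1

Bregman's theorem states that a square zero-one matrix $V$ with positive row sums $r_j$ satisfies $\operatorname{per}V\le\prod_j(r_j!)^{1/r_j}$.

For an integer $r\ge1$, put $y=(1+\frac12\log r)/r$. Then $y\le r^{-1/2}\le1$. Using $r!\le e\,r^{r+1/2}e^{-r}$ and $e^y\le1+y+y^2$, we obtain
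$$e\,(r!)^{1/r}\le re^y\le r+2+\tfrac12\log r.$$
Concavity gives $\log r\le\log(N/\Lambda)+r\Lambda/N-1$. With $\zeta=\frac32+\frac12\log(N/\Lambda)$, it follows that
$$\operatorname{per}V\le e^{-N}\prod_{j=1}^N\Big\{\Big(1+\frac\Lambda{2N}\Big)r_j+\zeta\Big\}.\tag{5}$$
This also holds when a row vanishes. Both sides of (5) are affine in each entry separately, so (5) holds for all matrices with entries in $[0,1]$.

If some $u(z_j)=0$, then $q_{\boldsymbol\pi}(z)=0$. Otherwise apply (5) to $V_{ji}=\ell_i(z_j)/\{\Lambda u(z_j)\}$ and use $N!\ge(N/e)^N$. Since $\zeta\Lambda=B-\Lambda/2$, this gives
$$q_{\boldsymbol\pi}(z)\le\prod_j\Big\{\Big(1+\frac\Lambda{2N}\Big)\bar\ell(z_j)+\frac{\zeta\Lambda}Nu(z_j)\Big\}=\Big(1+\frac BN\Big)^N\prod_j\tilde\ell(z_j).$$
The first claim follows. For the second, put $v=\sqrt{N/\Lambda}\ge1$ and note that $B=\Lambda(2+\log v)\le2\Lambda v$. ∎

## C Proof of Theorem 2

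### C.1 Upper bound

Fix $\boldsymbol\pi\in\Pi$. Let $\mu_{\boldsymbol\pi}$ be the law of the committee when a sampled region $j$ always contributes its target rule $\pi_j$. Each draw is at most $k$ times as likely as in Definition 2, so
$$\mu_{\boldsymbol\pi}\le k^m\mu.\tag{6}$$

Fix a single-region path $z$ with $u(z)>0$. Under $\mu_{\boldsymbol\pi}$, the variables $V_i=\ell^{(i)}(z)/\{\Lambda u(z)\}$ are i.i.d. in $[0,1]$, with mean $\tilde\ell(z)/\{\Lambda u(z)\}$. Let $V_0$ be a further independent copy. With $0/0=0$, exchangeability gives
$$\mathbb E\frac{\tilde\ell(z)}{\ell_\theta(z)}=(m+\Lambda)\,\mathbb E\frac{V_0}{1+V_1+\dots+V_m}\le(m+\Lambda)\,\mathbb E\frac{V_0}{V_0+\dots+V_m}\le\frac{m+\Lambda}{m+1}.$$

Now fix $z_1,\dots,z_N$ with all $u(z_j)>0$. Two applications of Jensen's inequality yield
$$\log\mathbb E\prod_j\frac{\ell_\theta(z_j)}{\tilde\ell(z_j)}\ge-\sum_j\mathbb E\log\frac{\tilde\ell(z_j)}{\ell_\theta(z_j)}\ge-N\log\frac{m+\Lambda}{m+1}\ge-\frac{N\Lambda}{m+1}.$$
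Combining this with (6) and Theorem 1 gives, everywhere,
$$q_{\boldsymbol\pi}\le\exp\Big\{B+m\log k+\frac{N\Lambda}{m+1}\Big\}\,g\le\exp\big\{B+2\sqrt{N\Lambda\log k}\big\}\,g.$$
Lemma 1(ii) with $|\Pi|\le k^N$ proves (a).

### C.2 Lower bound

Take $N\ge5$. Choose positive integers $n_1\le\Gamma_0$, $n_2\le2^T-1$ and $n_3\le\log_2k$ whose product $P$ satisfies
$$\tfrac12\min\big\{2^T\Gamma_0(\log_2k)/8,\;N/5\big\}\le P\le N/5.\tag{7}$$
To find them, start from the largest permitted values, whose product is at least $2^T\Gamma_0(\log_2k)/8$. Lower them one unit at a time until $P\le N/5$. Each step at most halves the product.

Put $G=\lfloor\sqrt{N/(5P)}\rfloor\ge1$. Fix distinct nonzero treatment sequences $a^{(1)},\dots,a^{(n_2)}\in\{0,1\}^T$. Form groups of $5Gn_3$ regions, indexed by $(\tau,l,v)\in[n_1]\times[n_2]\times[G]$, where $[n]=\{1,\dots,n\}$. They use $5G^2P\le N$ regions.

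A region in group $(\tau,l,v)$ has its confounder uniform on $\{\tau\}\times[G]\times[n_3]$ and constant in time. The remaining regions have the law with $\tau=1$ and are never treated. Thus $\Gamma=n_1\le\Gamma_0$.

The menu for group $(\tau,l,v)$ has one rule for each $E\subseteq[n_3]$, so its size is at most $k$. That rule plays $a^{(l)}$ if the confounder is $(\tau,v,i)$ with $i\in E$, and never treats otherwise.

Let $C_{\tau,l,v,i}$ consist of the path with confounder $(\tau,v,i)$ and treatments $a^{(l)}$. There are $D=GP$ such sets. Given $\omega\in\{0,1\}^D$, let every region in group $(\tau,l,v)$ use $E=\{i:\omega_{\tau,l,v,i}=1\}$.

Only this group can occupy $C_{\tau,l,v,i}$. If the corresponding bit is zero, it never does. If the bit is one, it fails to do so with probability $\{1-1/(Gn_3)\}^{5Gn_3}\le e^{-5}$. Lemma 3 gives
$$\log S^*\ge D/8-\log2,\qquad D\ge\tfrac12\sqrt{NP/5}.$$
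Together with (7), this proves (b).

For (c), apply Lemma 2 with $\omega$ uniform on $\{0,1\}^N$, $f_\omega=\mathbb I\{A_{\cdot,1}=\omega\}$ and $\delta=2^{-N}$. ∎

## D Proof of Corollary 1

Haussler (1995) showed that a class of sets with VC dimension $v$ has, under any probability law, an $L_1$ net of radius $\delta$ with at most $e(v+1)(2e/\delta)^v$ members. Take $v=M+1$ and $\delta=\epsilon/(2N)$. Moving every rule to the net changes the value by at most $\epsilon/2$. Theorem 2(a), with accuracy $\epsilon/2$ and $\log k\le CM\log N$, gives the upper bound.

For the lower bound we use the theorem of Csikós et al. (2019). There is an absolute $c_0>0$ such that, for $M\ge4$ and $G\ge2$, unions of $G$ half-spaces in $\mathbb R^M$ shatter some set of $D=\lfloor c_0MG\log G\rfloor$ points.

Take $G=\lfloor\sqrt{N/(5c_0M\log N)}\rfloor$. For large $N$ we have $N^{1/5}\le G\le N$. Hence $5DG\le N$ and $D\ge c\sqrt{NM\log N}$. Let the confounders be uniform on the shattered points $x_1,\dots,x_D$.

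Given $\omega$, choose $G$ half-spaces whose union contains exactly the points with $\omega_d=1$. Assign each half-space to $5D$ regions, and assign the first one to all remaining regions. Lemma 3 applies with $C_d=\{(x_d,1)\}$, since $(1-1/D)^{5D}\le e^{-5}$. ∎

## E Proof of Theorem 3

### E.1 A net of rules

Let $P_X$ be the confounder law. Let $\mathcal G$ be the set of symmetric functions with values in $[-1,1]$ that satisfy the derivative bounds of Assumption 4. It is convex and $\mathcal G=-\mathcal G$. Write $\mathbb E_{\pi^N}$ when all regions follow the rule $\pi$.

Put $\gamma=\epsilon/8$ and $\bar H=e^{1+B}/\gamma$, which is of order $N$. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,\gamma]$ and to one on $[2\gamma,\infty)$. For $f\in\mathcal G$, set $\Phi=\bar H^{\chi(f)}$. The chain rule gives
$$1\le\Phi\le\bar H,\qquad|\partial^\alpha\Phi|\le L^{|\alpha|}\Phi\quad(|\alpha|\le\beta),\tag{8}$$
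with $L=C\log\bar H$. Enlarge $C$ so that $L\ge1/\gamma$.

Let $1/h$ be the smallest positive integer with $e(MhL)^\beta\le1/(4N)$. Divide $[0,1]^M$ into $K=h^{-M}$ cubes $Q_i$ with centers $x_i^\circ$. To each rule attach the vector of moments
$$\int_{Q_i}(x-x_i^\circ)^\alpha\,\pi(1\mid x)\,dP_X(x),\qquad i\le K,\quad|\alpha|<\beta.$$
It has at most $K\beta^M$ entries, all in $[-1,1]$.

Let $\delta=1/(8NL^\beta\bar H)$. Divide the range of these vectors into boxes of side $\delta/(K\beta^M)$, and pick one rule from each box that contains one. This gives a set $\Pi_0$ such that the moments of any rule are within $\ell_1$ distance $\delta$ of those of some member. Moreover,
$$\log|\Pi_0|\le CK\log N\le CN^{M/\beta}(\log N)^{M+1}.\tag{9}$$

Replace a single $\pi_j$ by its representative in $\Pi_0$. Expanding $\mathbb E(f\mid Z_j)$ to degree $\beta-1$ on each cube shows that the value changes by at most $2(Mh)^\beta+2\delta$. Replacing all $N$ rules changes it by at most $1/L\le\gamma$. It therefore suffices to evaluate the policies in $\Pi_0^N$ to accuracy $7\gamma$.

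Fair-coin logging does this with ordinary importance weights, which are at most $2^N$. Hoeffding's inequality and a union bound then give $\log S^*\le CN$.

### E.2 A multiplicative comparison

Theorem 1 loses a factor of order $N$, so we need to compare rare events under nearby rules. We use a multiplicative form of Lindeberg's replacement argument.

Let $\pi$ be any rule and $\pi'\in\Pi_0$ its representative. We claim that
$$\mathbb E_{\pi^N}\Phi\le e\,\mathbb E_{\pi'^N}\Phi.\tag{10}$$
Switch the regions from $\pi$ to $\pi'$ one at a time. At step $j$, let $H(x,a)$ be the expectation of $\Phi$ over the other regions, with $Z_j=(x,a)$. It inherits the bounds (8).

In particular, $\log H(\cdot,a)$ varies by at most $MhL\le1$ on each cube. Let $H_0$ be the Taylor polynomial of $H$ of degree $\beta-1$ on each cube, for each $a$. Its coefficients are at most $L^\beta\bar H$ in absolute value, and
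$$|H-H_0|\le e(MhL)^\beta H\le\frac H{4N}.$$
The moment condition gives $|\mathbb E_\pi H_0-\mathbb E_{\pi'}H_0|\le2L^\beta\bar H\delta=1/(4N)$. Since $H\ge1$,
$$\Big(1-\frac1{4N}\Big)\mathbb E_\pi H\le\Big(1+\frac1{2N}\Big)\mathbb E_{\pi'}H.$$
Each step thus costs a factor of at most $1+1/N$, which proves (10).

### E.3 Construction of the weights

Use the design that draws a rule uniformly from $\Pi_0$ each day and applies it to all regions.

Fix a policy $\boldsymbol\pi$. Let $\tilde\pi$ be the rule of its profile $\tilde\ell$, and let $\pi'\in\Pi_0$ represent $\tilde\pi$. For $f\in\mathcal G$ the event $\{f>2\gamma\}$ is symmetric, and $\Phi\le1+\bar H|f|/\gamma$. Theorem 1 and (10) give
$$\mathbb P_{\boldsymbol\pi}(f>2\gamma)\le\frac{e^B}{\bar H}\,\mathbb E_{\tilde\pi^N}\Phi\le\gamma\,\mathbb E_{\pi'^N}\Phi\le\gamma+\bar H\,\mathbb E_{\pi'^N}|f|.$$
With $W=\bar H|\Pi_0|$, it follows that
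$$\mathbb E_{\boldsymbol\pi}f\le3\gamma+W\,\mathbb E_{\rm design}|f|\qquad\text{for all }f\in\mathcal G.$$

Sion's (1958) minimax theorem permits exchanging infimum and supremum for a function that is affine and continuous in each variable on a product of convex sets, one of which is compact. The ball $\{\|w\|_\infty\le W\}$ is weak-\* compact in $L_\infty$ of the design. Hence
$$\min_{\|w\|_\infty\le W}\ \sup_{f\in\mathcal G}\{\mathbb E_{\boldsymbol\pi}f-\mathbb E_{\rm design}(wf)\}=\sup_{f\in\mathcal G}\{\mathbb E_{\boldsymbol\pi}f-W\,\mathbb E_{\rm design}|f|\}\le3\gamma.$$
Let $w$ attain the minimum. Since $\mathcal G=-\mathcal G$, the sample mean of $wY$ has absolute bias at most $3\gamma$.

By Hoeffding's inequality, $CW^2\log(8|\Pi_0|^N)$ days make the sampling errors of all policies in $\Pi_0^N$ at most $4\gamma$, with probability at least $3/4$. The upper bound now follows from (9).

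### E.4 Lower bound

Fix a smooth $\varphi$ with values in $[0,1]$, supported inside the unit cube, with $\int\varphi\ge3/4$. Fix a smooth $\Psi:\mathbb R\to[0,1]$ equal to zero on $(-\infty,1/4]$ and to one on $[1/2,\infty)$.

Now let $1/h$ be the largest multiple of 16 with $h^{-\beta}\le N/C_1$ and $K=h^{-M}\le N/256$. Then $K\ge c\min\{N,N^{M/\beta}\}$. Let $\varphi_i$ be $\varphi$ rescaled to the $i$th cube of side $h$. For $\omega\in\{-1,1\}^K$, define
$$f_\omega=\Psi(U_\omega),\qquad U_\omega=\frac1N\sum_{j=1}^N(2a_j-1)\sum_{i=1}^K\omega_i\varphi_i(x_j).$$
Derivatives of $U_\omega$ of orders $1$ to $\beta$ are at most $Ch^{-\beta}/N\le C/C_1$. Thus $f_\omega$ satisfies Assumption 4 when $C_1$ is large.

Let $\boldsymbol\pi^\omega$ treat exactly on the cubes with $\omega_i=1$. Under it, $U_\omega$ is an average of independent $[0,1]$ variables with mean at least $3/4$. Its value is therefore at least $1-e^{-N/8}\ge0.9$.

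Call the confounders *spread* if every collection of $K/16$ cubes holds at most $N/8$ of them. By Hoeffding's inequality, this fails with probability at most $2^Ke^{-N/128}\le e^{-K}$.

Fix spread confounders and any treatments. Write $NU_\omega=\sum_i\omega_iy_i$, where $|y_i|$ is at most the number of confounders in cube $i$. The $K/16$ fullest cubes contribute at most $N/8$. Every other cube holds at most $2N/K$ confounders, so $\sum y_i^2\le2N^2/K$ over those cubes. For uniform $\omega$, Hoeffding's inequality gives $\mathbb P(U_\omega>1/4)\le e^{-K/256}$.

Lemma 2 applies with $\delta=2e^{-K/256}$. ∎

## F Proof of Theorem 4

**Lower bound.** We may assume $r_\Pi>4$. Take $4\le r<r_\Pi$, and choose $n=\lfloor e^r/10\rfloor$ policies whose pooled profiles $\bar\ell_\omega$ pairwise satisfy $Nd_H^2>r$. Let $f_\omega$ indicate that $\omega$ is the unique maximizer of $\prod_j\bar\ell_\omega(Z_j)$. These functions are symmetric and have disjoint supports.

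Let $\ell_{\omega,j}$ be the profiles of policy $\omega$. For $\omega'\ne\omega$, Markov's inequality and the arithmetic-geometric mean inequality give
$$\mathbb P_\omega\Big(\prod_j\frac{\bar\ell_{\omega'}}{\bar\ell_\omega}(Z_j)\ge1\Big)\le\prod_j\int\ell_{\omega,j}\sqrt{\bar\ell_{\omega'}/\bar\ell_\omega}\le\Big(\int\sqrt{\bar\ell_\omega\bar\ell_{\omega'}}\Big)^N\le e^{-r}.$$
So policy $\omega$ has value at least $0.9$ under $f_\omega$. Lemma 2 gives $S^*\ge n/2\ge e^r/40$. Let $r\uparrow r_\Pi$.

**Upper bound.** Put $r=r_\Pi+1$. A maximal packing has fewer than $e^r$ members, and every pooled profile satisfies $Nd_H^2\le r$ with one of them. Let $\mu$ be uniform on their smoothed profiles $\tilde\ell_\theta$, defined by (3).

Fix $\boldsymbol\pi$ and such a nearby $\theta$. Convexity gives $d_H^2(\tilde\ell,\tilde\ell_\theta)\le r/N$. The ratio $t=\tilde\ell/\tilde\ell_\theta$ is at most $\Lambda/\eta=(N+B)/\zeta\le2N$.

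Put $s=1/\log(2N)\le1$. For $0\le t\le2N$,
$$t^{1+s}\le1+(1+s)(t-1)+9(\sqrt t-1)^2.$$
For $t\le4$ this follows from $t^s\le1+s(t-1)$ and $(t-1)^2\le9(\sqrt t-1)^2$. For $t>4$ it follows from $t^s\le e$ and $t\le4(\sqrt t-1)^2$.

Integrating against $\tilde\ell_\theta$ gives $\int\tilde\ell\,t^s\le1+18r/N$. By Theorem 1 and Markov's inequality,
$$\mathbb P_{\boldsymbol\pi}\Big(\prod_jt(Z_j)>e^y\Big)\le\exp(B+18r-sy).$$
Take $y=\{B+18r+\log(4/\epsilon)\}\log(2N)$. With probability at least $1-\epsilon/4$ we then have $q_{\boldsymbol\pi}\le e^{B+y+r}g$. Lemma 1(ii) and $B\le C\Gamma\log N$ complete the proof. ∎

## G Proof of Theorem 5

**Lower bound.** Let $U=\sum_j\log(\bar\pi/b)(Z_j)$. Under $\boldsymbol\pi$ its mean is $\bar I$. Its variance is at most $N\int\bar\ell\log^2(\bar\pi/b)\le CN$, because $v\log^2v$ is bounded on $[0,1]$.

By Chebyshev's inequality, the symmetric outcome $f=\mathbb I\{U\ge\bar I-C\sqrt N\}$ has value at least $0.9$ when $C$ is large. Under the logging rule $\mathbb Ee^U=1$, so $\mathbb P(f>0)\le\exp(-\bar I+C\sqrt N)$. Apply Lemma 2 with a single $\omega$.

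**Upper bound.** The weight satisfies $w_{\boldsymbol\pi}\le b_0^{-N}$, which settles the case $2\Gamma>N$. Otherwise write $\tilde\ell=\tilde p\tilde\pi$. The symmetrized logging density is $q_0(x)\prod_jb(a_j\mid x_j)$, so Theorem 1 gives
$$w_{\boldsymbol\pi}\le e^B\cdot\frac{\prod_j\tilde p(X_j)}{q_0(X)}\cdot\prod_j\frac{\tilde\pi}b(Z_j).$$
The middle factor has expectation at most one.

The logarithm of the last factor has mean $N\int\bar\ell\log(\tilde\pi/b)$ under $\boldsymbol\pi$. This is at most $\bar I$ by Gibbs' inequality. At each $x$, the rule $\tilde\pi$ is a mixture of $\bar\pi$ and a fair coin, so $\bar\pi/2\le\tilde\pi\le1$. The variance of this logarithm is therefore at most $CN$.

Markov's and Chebyshev's inequalities give $\log w_{\boldsymbol\pi}\le\bar I+B+C\sqrt N$ with probability at least $1-\epsilon/2$. Apply Lemma 1(i) and $B\le2\sqrt{2N\Gamma}$.

**Without invariance.** Use $U=\sum_j\log(\pi_j/b)(Z_j)$, which has mean $I$ and variance at most $CN$ under $\boldsymbol\pi$. The lower-bound argument is unchanged. For the upper bound, the proof of Lemma 1(i) applies to the ordinary weight $e^U$, which satisfies (1) for all bounded $F$. ∎
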